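\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\te}{t_{\mathrm{e}}}
\newcommand{\prooflink}[1]{\hfill\hyperref[#1]{\textup{[proof]}}}

\title{Learning the Preferences of a Boltzmann Learner:\\ A Proof by Counting Histograms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent's choices can reveal its preferences even while it is still learning what they are. Abdel Sadek, Bedaywi, Gould and Russell proved this for Boltzmann rational learners, by bounding the cumulative $\ell_\infty$ error of the predictor that matches the observed action frequencies. We give a short, self-contained proof of their guarantee. A histogram of actions that misleads the predictor becomes exponentially more likely when the learner's estimates are shifted in the direction of the predictor's error. It must therefore be rare, and there are few histograms. The proof uses no martingale and quotes no concentration inequality. It covers the stateless and stateful cases together, and gives a smaller bound on the larger $\ell_2$ error.
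\end{abstract}

\section{Introduction}

Inverse reinforcement learning infers what an agent values from what it does \citep{ng2000}. The task is harder when the agent is itself learning, because its early actions reflect mistaken estimates and its later actions depend on the earlier ones. \citet{source} formalize this problem. Their main theorem (Proposition~5 without states, Proposition~6 with states) concerns a learner that is Boltzmann rational with respect to improving estimates. It says that the \emph{averaging strategy}, which fits a Boltzmann policy to the observed frequencies, recovers the true values.

Their proof estimates a policy first and converts to values afterwards. It introduces the learner's time-averaged policy and compares it with the observed frequencies by the Azuma--Hoeffding inequality. It then compares that policy with the true one by the Lipschitz constant of softmax. Finally it passes both errors through the logarithmic formula for the predictor. With states, the first step must also deal with a random number of visits, and as written it needs a repair (Appendix~\ref{app:robust}).

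In this paper we replace these steps with one lemma. The prediction at a state depends only on the \emph{histogram} of actions taken there. Once a histogram is fixed, the number of visits and the prediction error are no longer random, and we can bound the probability of that histogram directly in terms of its error. A union bound finishes the proof. The whole argument takes about a page (Appendix~\ref{app:proofs}), starting from the derivative of softmax.

\section{Related Work}

\textbf{Learning from a learner.} The closest work is \citet{source}. The model, the predictor and the theorem are theirs, and we know of no earlier proof other than theirs. \citet{chan2019} study how to assist a bandit learner, \citet{jacq2019} infer rewards from a sequence of improving policies, and \citet{guo2022} estimate rewards by watching a known bandit algorithm. \citet{petriconi2026} recover a bandit learner's own gap estimates; like \citet{source}, they estimate action probabilities and then invert them.

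\textbf{Types and changes of measure.} Our tools are classical. Bounding the probability of each histogram and then counting histograms is the method of types \citep{hoeffding1965,csiszar1998}. Shifting Boltzmann values is exponential tilting, which also underlies the usual concentration inequalities \citep{chernoff1952}. Likelihood ratios are a standard way to handle adaptively collected data \citep{lai1985,emmenegger2023}. The derivative of a Boltzmann mean is a covariance, as in every exponential family \citep{wainwright2008}, and the resulting inequality~\eqref{eq:upper} is a form of the softmax Lipschitz bound that \citet{source} also use. Our contribution is the observation that tilting the \emph{learner} along the \emph{predictor's} error proves the whole theorem in one computation.

\section{Model and problem setting}

\textbf{Background and notation.} We use the setting of \citet{source}. There are finite sets $\cS$ of states and $\cA$ of actions, a transition distribution $\mu$, and a horizon $T\ge2$. The ground-truth action-value function $Q^*:\cS\times\cA\to\mathbb{R}$ is fixed; we will not need its Bellman equation. Let $N_t(s)$ count the visits to $s$ up to time $t$, and let $N_t(s,a)$ count those at which $a$ was played. For a rationality parameter $\beta>0$ and $x\in\mathbb{R}^{\cA}$, put
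\[
\pi^\beta(x)(a):=\frac{e^{\beta x(a)}}{\sum_{b\in\cA}e^{\beta x(b)}},
\qquad p^*(\cdot|s):=\pi^\beta(Q^*(s,\cdot)).
\]
In the \emph{stateless} case $|\cS|=1$ we drop $s$ and write $R$ for $Q$.

\subsection{Modeling the Learner}

The learner's estimate $\hat Q_t$ is an arbitrary function of the history $(s_1,a_1,\dots,s_t)$; for randomized estimates see Appendix~\ref{app:robust}. The learner draws $a_t$ from $\pi^\beta(\hat Q_t(s_t,\cdot))$. A trajectory $\omega=(s_1,a_1,\dots,s_T,a_T)$ thus has probability
\begin{equation}\label{eq:law}
\PP(\omega)=\prod_{t=1}^T\mu(s_t|s_{t-1},a_{t-1})\;\pi^\beta(\hat Q_t(s_t,\cdot))(a_t),
\end{equation}
where $\mu(s_1|s_0,a_0)$ denotes the initial distribution. The learner satisfies the \emph{$f$-guarantee}, for a function $f:\mathbb{N}\to[0,\infty)$, if almost surely
\begin{equation}\label{eq:f}
\sum_{\tau\le t:\;s_\tau=s}\norm{\hat Q_\tau(s,\cdot)-Q^*(s,\cdot)}_\infty\le f(N_t(s))
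\qquad\text{for all } s\in\cS,\ t\le T.
\end{equation}
These are Equations (1) and (2) of \citet{source}, whose proofs also apply them at every time $t$. We need no growth condition on $f$.

\subsection{Evaluation Measures}

The predictor sees the states and actions before time $t$ and outputs $Q_t$. Its error at $s$ is counted from the first time $\te(s)$ at which $N_{t-1}(s,a)>0$ for all $a$; if there is no such time, $s$ contributes nothing. Errors are summed with the weights $v_t(s):=\sqrt{N_{t-1}(s)/(t-1)}$. \citet{source} measure each error in $\ell_\infty$. We use $\ell_2$, so our bounds apply to both norms.

\section{Theoretical Results}

A Boltzmann policy determines values only up to an additive constant in each state. As in \citet{source}, this constant is fixed by giving the predictor and the ground truth the same normalization $\sigma(s)=\sum_aQ^*(s,a)$.

\begin{definition}[averaging strategy]
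For $t\ge\te(s)$, the prediction $Q_t(s,\cdot)$ is the unique vector with
\[
\pi^\beta(Q_t(s,\cdot))=\frac{N_{t-1}(s,\cdot)}{N_{t-1}(s)}=:p_t(\cdot|s),
\qquad \sum_{a\in\cA}Q_t(s,a)=\sigma(s).
\]
\end{definition}

Fix $\epsilon\in(0,1)$ and define
\[
\kappa_t(s):=\min_{a\in\cA}\min\bigl(p_t(a|s),\,p^*(a|s)\bigr),
\qquad L:=\log\frac{|\cS|(T-1)}{\epsilon}.
\]
Table~\ref{tab:comparison} compares what the two proofs give.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lcc}
\toprule
 & \citet{source} & This paper\\
\midrule
Results quoted & Azuma--Hoeffding, softmax Lipschitz bound & none\\
Norm & $\ell_\infty$ & $\ell_2$\\
Sampling term & $\frac{2}{\beta\kappa}\sqrt{\frac{2(L+\log(2|\cA|))}{n}}$ & $\frac1\beta\sqrt{\frac{2|\cA|L}{\kappa n}}\le\frac1{\beta\kappa}\sqrt{\frac{2L}{n}}$\\
Learning term & $f(n)/(\kappa n)$ & $f(n)/(\kappa n)$\\
\bottomrule
\end{tabular}
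\caption{The error bound at one state and time, with $n=N_{t-1}(s)$ and $\kappa=\kappa_t(s)\le1/|\cA|$.}
\label{tab:comparison}
\end{table}

\subsection{Minimizing the norm: \textit{Stateless case}}

\begin{proposition}\label{prop:stateless}
Let $|\cS|=1$, let the learner satisfy the $f$-guarantee, and let $R_t$ be the averaging strategy. With probability at least $1-\epsilon$,
\[
\sum_{t=\te}^T\norm{R_t-R^*}_2\le
\frac1\beta\sum_{t=\te}^T\frac1{\kappa_t}\sqrt{\frac{2\log((T-1)/\epsilon)}{t-1}}
+\sum_{t=\te}^T\frac1{\kappa_t}\frac{f(t-1)}{t-1}.
\]
\prooflink{app:props}
\end{proposition}

\textbf{Discussion.} This implies Proposition~5 of \citet{source}. That statement has the smaller $\ell_\infty$ norm on the left. On the right it has $2/\beta$ in place of $1/\beta$, and an extra factor $2|\cA|$ inside the logarithm.

\subsection{Minimizing the norm: \textit{Stateful case}}

\begin{proposition}\label{prop:stateful}
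Let the learner satisfy the $f$-guarantee, and let $Q_t$ be the averaging strategy. With probability at least $1-\epsilon$, for all $s\in\cS$ and $\te(s)\le t\le T$,
\begin{equation}\label{eq:step}
\norm{Q_t(s,\cdot)-Q^*(s,\cdot)}_2\le
\frac1\beta\sqrt{\frac{2|\cA|L}{\kappa_t(s)N_{t-1}(s)}}+\frac{f(N_{t-1}(s))}{\kappa_t(s)N_{t-1}(s)}.
\end{equation}
On the same event,
\begin{equation}\label{eq:sum}
\sum_{s\in\cS}\sum_{t=\te(s)}^Tv_t(s)\norm{Q_t(s,\cdot)-Q^*(s,\cdot)}_2
\le\sum_{s\in\cS}\sum_{t=\te(s)}^T\frac1{\kappa_t(s)}
\left(\frac1\beta\sqrt{\frac{2L}{t-1}}+\frac{f(N_{t-1}(s))}{\sqrt{(t-1)N_{t-1}(s)}}\right).
\end{equation}
\prooflink{app:props}
\end{proposition}

\textbf{Discussion.} Inequality~\eqref{eq:sum} implies Proposition~6 of \citet{source}, which differs from it in the same three ways. If $f(n)\le C\sqrt n$ and every $\kappa_t(s)$ in the sum is at least $\kappa$, the right side is at most $2|\cS|\sqrt T\,(\sqrt{2L}/\beta+C)/\kappa$. This recovers their rate $O(|\cS|\sqrt{T\log(|\cS||\cA|T/\epsilon)})$, in which the factors $1/\kappa_t(s)$ are suppressed.

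A union bound over all histograms may look too wasteful, since it puts $|\cA|$ under the square root in \eqref{eq:step}. But working directly with values costs only $1/\sqrt\kappa$ in the sampling term, and $\sqrt{|\cA|/\kappa}$ never exceeds the factor $1/\kappa$ of the original bound.

\section{Conclusion}

The guarantee for the averaging strategy follows from two facts: a misleading histogram is exponentially unlikely, and there are at most $(T-1)^{|\cA|}$ relevant histograms per state. States add no difficulty, because the transition probabilities cancel from the likelihood ratio.

\textbf{Future work.} Like the original theorem, our bounds involve the random quantity $\kappa_t(s)$ and begin only at $\te(s)$. It would be useful to know whether a smoothed predictor admits an equally short analysis without these restrictions.

\appendix

\section{Proofs for Main Results}
\label{app:proofs}

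Multiplying $Q^*$, $\hat Q_t$, $Q_t$, $\sigma$ and $f$ by $\beta$ reduces both propositions to the case $\beta=1$. We assume this and write $\pi=\pi^1$.

\subsection{A misleading histogram is unlikely}

Fix a state $s$ and a histogram $k\in\{1,\dots,T-1\}^{\cA}$, and abbreviate $Q^*(s,\cdot)$ to $Q^*$. Let $n=\sum_ak(a)$, and let $Q$ be the prediction that $k$ produces: $\pi(Q)=k/n$ and $\sum_aQ(a)=\sigma(s)$. Put
\[
\kappa:=\min_a\min\bigl(\pi(Q)(a),\,\pi(Q^*)(a)\bigr),\qquad
D:=\norm{Q-Q^*}_2,\qquad
r:=D-\frac{f(n)}{\kappa n}.
\]
None of these quantities is random.

\begin{lemma}\label{lem:histogram}
Let $E$ be the event that $N_{t-1}(s,\cdot)=k$ for some $t\le T$. If $r>0$, then $\PP(E)\le e^{-\kappa nr^2/2}$.
\end{lemma}

\begin{proof}
We have $D\ge r>0$. Write $Q=Q^*+Dg$, so that $\sum_ag(a)=0$ and $\sum_ag(a)^2=1$. Let $M(x)$ be the mean of $g$ under $\pi(x)$. Differentiating softmax gives
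\begin{equation}\label{eq:derivative}
\frac{d}{du}\log\pi(x+ug)(a)=g(a)-M(x+ug),\qquad
\frac{d}{du}M(x+uh)=\operatorname{Cov}_{\pi(x+uh)}(g,h).
\end{equation}
The covariance is at most $\norm{g}_\infty\norm{h}_\infty\le\norm{h}_\infty$, so
\begin{equation}\label{eq:upper}
M(x+h)-M(x)\le\norm{h}_\infty\qquad\text{for all }x,h\in\mathbb{R}^{\cA}.
\end{equation}
By \eqref{eq:derivative}, $\log\pi(Q^*+ug)(a)$ has second derivative $-\operatorname{Var}(g)\le0$, so its minimum over $u\in[0,D]$ is at an endpoint. On this segment every action therefore has probability at least $\kappa$, and $\operatorname{Var}(g)\ge\kappa\sum_a(g(a)-M)^2=\kappa(1+|\cA|M^2)\ge\kappa$. Hence
\begin{equation}\label{eq:lower}
M(Q)-M(Q^*+ug)\ge\kappa(D-u)\qquad\text{for }0\le u\le D.
\end{equation}

Now consider a learner that forms the same estimates from the history, but adds $ug$ to them when acting on its first $n$ visits to $s$. Let $\PP_u$ be its law~\eqref{eq:law}, so that $\PP_0=\PP$. Fix a trajectory $\omega\in E$ with $\PP(\omega)>0$, and let $x_1,\dots,x_n$ be the unshifted estimates $\hat Q_\tau(s,\cdot)$ at those visits. The actions at those visits have histogram $k=n\pi(Q)$, so their values of $g$ add up to $nM(Q)$. Only these $n$ action factors of \eqref{eq:law} depend on $u$. For $0\le u\le r$ we obtain
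\begin{align*}
\frac{d}{du}\log\PP_u(\omega)
&=\sum_{i=1}^n\bigl(M(Q)-M(x_i+ug)\bigr)&&\text{by \eqref{eq:derivative}}\\
&\ge n\bigl(M(Q)-M(Q^*+ug)\bigr)-\sum_{i=1}^n\norm{x_i-Q^*}_\infty&&\text{by \eqref{eq:upper}}\\
&\ge\kappa n(D-u)-f(n)\;=\;\kappa n(r-u)&&\text{by \eqref{eq:lower} and \eqref{eq:f}.}
\end{align*}
Integrating from $0$ to $r$ gives $\PP(\omega)\le e^{-\kappa nr^2/2}\,\PP_r(\omega)$. Sum over $\omega\in E$ and use $\PP_r(E)\le1$.
\end{proof}

\subsection{Proof of Propositions~\ref{prop:stateless} and~\ref{prop:stateful}}
\label{app:props}

\begin{proof}
Inequality~\eqref{eq:step} fails only if some state $s$ shows a histogram $k$ with $r>\sqrt{2|\cA|L/(\kappa n)}$. By Lemma~\ref{lem:histogram}, each such pair $(s,k)$ occurs with probability at most $e^{-|\cA|L}$. The probability of any failure is thus at most
\[
|\cS|\,(T-1)^{|\cA|}\,e^{-|\cA|L}\le\epsilon^{|\cA|}\le\epsilon.
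\]
To get \eqref{eq:sum}, use $|\cA|\le1/\kappa_t(s)$ in \eqref{eq:step}, multiply by $v_t(s)$, and sum. Proposition~\ref{prop:stateless} is the case $|\cS|=1$, where $N_{t-1}(s)=t-1$ and $v_t(s)=1$.
\end{proof}

\section{Robustness of the Model}
\label{app:robust}

\textbf{Randomized estimates.} The learner may compute $\hat Q_t$ from the history and a private random seed. Conditionally on almost every seed, \eqref{eq:law} and \eqref{eq:f} hold, and so do both propositions. Averaging over the seed preserves the probability $1-\epsilon$.

\textbf{Visit counts that depend on the actions.} The proof of Lemma~5 in \citet{source} applies Azuma--Hoeffding conditionally on $N_{t-1}(s)=n$. This is not valid in general. Take zero rewards and $\hat Q_t=Q^*=0$. Start at a state $s$ with two actions, one that stays at $s$ and one that leaves it forever. For $4\le n\le t-2$, the condition $N_{t-1}(s)=n$ forces $n-1$ stays followed by one departure. The frequency of staying then differs from its probability $1/2$ by at least $1/4$ with conditional probability one, whereas the asserted bound is $2e^{-n/32}$.

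The statement of their lemma is nevertheless true: one can stop the martingale at the $n$th visit and take a union bound over $n$. The issue does not arise in Lemma~\ref{lem:histogram}, which adds up the probabilities of whole trajectories and never conditions on a count.

\end{document}
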